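# Neural Network Learning from Reversible Single-Site Dynamics: Polynomial Cost in the Dimension for Unknown Input Laws with a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct a one-pass estimator whose mean squared error is within $\varepsilon$ of that of the globally best single hidden layer network, of any width, with Lipschitz activations and a given bound on its weights. The $p$ inputs are bounded. They are revised one at a time, in an observed, uniformly random order, by a reversible Markov chain with relaxation time at most $\kappa p$, where $\kappa$ is known. The chain may have latent components, its law is otherwise unknown, and the response needs only a bounded fourth moment. The estimator uses $O(p^5)$ observations and $O(p^6)$ operations and returns a network of cosine units. The implied constants depend on $\kappa$, the weight bound, the accuracy and the confidence level. They are doubly exponential in $1/\varepsilon$ in general, and quasi-polynomial for logistic units with bounded weights and sub-Gaussian inputs. The proof needs neither Gaussian nor independent coordinates. It rests on an expansion whose terms can be measured by reading the data forward and backward in time.

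## 1. INTRODUCTION

To forecast $Y_t$ from a $p\times1$ vector $X_t$, a single hidden layer network uses a function of the form

$$f(x)=\beta_0+\sum_{m=1}^q\beta_mF(\gamma_{0m}+x'\gamma_m).\tag{1.1}$$

Kuan and White (1990) (KW) study estimation of (1.1) from dependent observations by the method of Robbins and Monro (1951). Their recursions read the data once, and their results concern local optima for fixed $q$. They close by asking for on-line methods in which $q$ grows, and they identify the obstacle: such methods must contend with the global least squares problem. The off-line sieve theory of White (1990) takes a solution of that problem as given.

Exhaustive search solves it at a cost exponential in $p$, so the question of substance is one of cost. For independent observations the evidence is discouraging. Even with inputs uniform on $\{-1,1\}^p$, methods based on sample averages need a power of $p$ that grows with the size of the weights (Blum et al., 1994). Recent polynomial-time results use Gaussian inputs and positive output weights (Zheng, 2026; Diakonikolas, Diakonikolas, Wang and Zarifis, 2026).

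More is possible when responses at neighboring inputs can be compared. Bshouty et al. (2005), Arpe and Mossel (2008) and Cornacchia, Mikulincer and Mossel (2026) use the random walk on the cube to learn Boolean formulas and functions of few coordinates. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis (2023) (DKKTZ) fit misspecified networks at a cost polynomial in $p$, provided that the inputs are standard Gaussian and the response can be queried at chosen points. These arguments use the Fourier or Hermite basis of a known input law. Kanade and Mossel (2015) proposed extending this theory to Markov random fields, where no such basis is available.

Our purpose is to carry out that extension for neural networks. Suppose that the inputs are bounded and are revised one at a time, in an observed, uniformly random order, by a reversible chain with relaxation time at most $\kappa p$. Suppose also that $EY_t^4\le1$. We show that one pass through $O(p^5)$ observations yields, with high probability, a network $\hat f$ such that

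$$E(Y-\hat f(X))^2\le\inf_fE(Y-f(X))^2+\varepsilon .\tag{1.2}$$

The infimum is over all networks (1.1), of every width, with $F$ 1-Lipschitz and $\sum_m|\beta_m||\gamma_m|\le B$. The implied constant depends on $\kappa$, $B$, $\varepsilon$ and the confidence level. The exponent of $p$ does not. The procedure knows nothing about the law of the data except $\kappa$, and the regression function is arbitrary. The forecast uses the current input only, so it gains nothing from persistence in past responses.

Section 2 describes the data and shows how to find a bounded number of directions that govern the correlation of a residual with every low-frequency sinusoid. Section 3 builds a recursive estimator on this result and proves an oracle inequality. Section 4 treats shallow and deep networks and examines the role of the mixing rate. Section 5 lists open problems. All proofs are in the appendix.

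## 2. RECURSIVE DISCOVERY OF RELEVANT DIRECTIONS

Write $|\cdot|$ for the Euclidean norm (the Frobenius norm for matrices), $\|\cdot\|_s$ for the $L_s$ norm under the stationary law, and $\|\cdot\|=\|\cdot\|_2$. The letter $C$ denotes universal constants. As in KW, the observations are driven by an underlying process $\{V_t\}$.

**ASSUMPTION A.1:** $\{(J_t,V_t),\,t\in\mathbb Z\}$ is stationary, and $V_t$ has law $\pi$ on a standard Borel space. Given the history through date $t$, the index $J_{t+1}$ is uniform on $\{1,\dots,p\}$. Given also $J_{t+1}=j$, the state $V_{t+1}$ has law $P_j(V_t,\cdot)$. Each Markov kernel $P_j$ is reversible with respect to $\pi$.

**ASSUMPTION A.2:** $X_t=x(V_t)\in[-1,1]^p$ and $Y_t=y(V_t)$ for measurable functions $x$ and $y$, and $EY_t^4\le1$. A transition by $P_j$ changes no coordinate of $X_t$ other than the $j$th. The data are $(J_t,X_t,Y_t)$.

**ASSUMPTION A.3:** For a known $\kappa\ge1$, the operator $P=p^{-1}\sum_jP_j$ satisfies $\|Pv\|\le(1-1/(\kappa p))\|v\|$ for every $v\in L_2(\pi)$ with mean zero.

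Assumptions A.1 and A.2 describe asynchronous data, in which one series is revised at each date. The state is unobserved, so $\{X_t\}$ need not be Markov, and the regression errors may be serially correlated and heteroskedastic. Conditionally independent errors are included, with the same $\kappa$, by adjoining to the state a variable that is redrawn at every date. If a revision always changes the input concerned, $J_t$ can be read from the inputs. Otherwise it must be recorded. Assumption A.3 says that correlations decay once each input has been revised about $\kappa$ times.

The leading example starts from any law $\mu$ on $[-1,1]^p$ and lets $P_j$ redraw the $j$th input given the others. Assumption A.3 then becomes

$$\operatorname{var}v(X)\le\kappa\sum_jE\operatorname{var}\big(v(X)\mid X_{-j}\big).$$

This holds with $\kappa=1$ for every product law. It holds with $\kappa$ independent of $p$ under a uniform Dobrushin condition (Wu, 2006). It also holds for Ising laws, including dense ones, whose interaction matrix is positive semidefinite with norm at most a constant below one (Eldan, Koehler and Zeitouni, 2022). Strong common factors are excluded, because A.1–A.3 imply $\operatorname{var}(w'X)\le2\kappa|w|^2$.

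Fix an integer $K\ge1$, which will control accuracy. Let $T$ be the least even integer not below $\kappa pK$, and put

$$\eta=2^{-K},\qquad c=\frac1{8\sqrt\kappa},\qquad\sigma=\frac1{\sqrt{2\kappa}},\qquad D_j=I-P_j,\qquad G=\frac1p\sum_{t=0}^{T-1}P^t .$$

For $a=(a_{jl})\in\mathbb C^{pK}$ define

$$a_j(x)=\sum_{l=1}^Ka_{jl}2^{-l/2}x_j^l,\qquad A_av=\sigma\sum_{j=1}^pa_j(x)\,D_jGv .\tag{2.1}$$

For $\omega\in\mathbb R^p$ let $\chi_\omega=e^{i\omega'X}$, and define $\theta(\omega)\in\mathbb C^{pK}$ by

$$\theta_{jl}(\omega)=-\sigma^{-1}2^{l/2}(-i\omega_j)^l/l!.$$

Throughout this section $r$ is a real function of the state with $\|r\|\le1$. In Section 3 it will be a residual. We study the ratio

$$R(\omega)=E(r\chi_\omega)/E(\chi_\omega).$$

**PROPOSITION 2.1:** Given Assumptions A.1–A.3, let $|\omega|\le c$. Then $|E\chi_\omega|\ge1/2$, $|\theta(\omega)|\le1/2$, and

$$\Big|R(\omega)-\sum_{k=0}^KE\big(A_{\theta(\omega)}^kr\big)\Big|\le6\eta .$$

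The expansion has a simple interpretation. If input $j$ were revised at rate $e^{-\lambda_jx_j}$, the chain would be reversible for the law proportional to $e^{\lambda'x}\pi$. Tilting the unknown law thus amounts to changing the known revision rates. Proposition 2.1 is the perturbation series for the resulting stationary mean, in the spirit of Schweitzer (1968), at $\lambda=i\omega$.

We now compress the expansion one factor at a time. Suppose that subspaces $\mathcal E_1,\dots,\mathcal E_{k-1}$ of $\mathbb R^{pK}$ have been chosen, each with an orthonormal basis. A *word* $b=(b_1,\dots,b_{k-1})$ takes one vector from each basis. Put $v_b=A_{b_{k-1}}\cdots A_{b_1}r$. For $k=1$ there is only the empty word, with $v_b=r$. Define a positive semidefinite matrix $M_k$ by

$$a'M_ka=\sum_b\|A_av_b\|^2,\qquad a\in\mathbb R^{pK}.\tag{2.2}$$

Given a symmetric estimate $\hat M_k$, let $\mathcal E_k$ be spanned by its eigenvectors with eigenvalue above $2\eta^2$. Let $\Pi_k$ be the orthogonal projection on $\mathcal E_k$.

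After $K$ such steps, call input $j$ *heavy* if $|\Pi_ke_{jl}|>\eta$ for some $k$ and $l$, where $\{e_{jl}\}$ is the standard basis. Let $S\subset\mathbb R^p$ be spanned by the coordinate vectors of the heavy inputs and by the vectors $(a_{11},\dots,a_{p1})'$ with $a\in\bigcup_k\mathcal E_k$. Write $\Pi_S$ for the orthogonal projection on $S$.

**THEOREM 2.2:** Given Assumptions A.1–A.3, suppose that $|\hat M_k-M_k|\le\eta^2$ for $k=1,\dots,K$. Then:

(a) $\dim\mathcal E_k\le4^K$ for each $k$, and $\dim S\le2^{6K}$.

(b) $|R(\omega)-R(\Pi_S\omega)|\le20\eta$ whenever $|\omega|\le c$.

Neither bound involves $p$. Retaining the leading eigenvectors of an influence matrix with bounded trace is the method of DKKTZ. Compressing a high-order tensor one factor at a time is due to Liu and Li (2022), who also exploit a Poincaré inequality, and was developed further by Diakonikolas and Kane (2024). The new ingredients are the operators (2.1) and the following way of measuring (2.2) without knowing the kernels.

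Write $r_t=r(V_t)$ and $\bar a=p^{-1}\sum_ja_j$. For a word $b$, start from weights $w_t=1/p$ for $0\le t<T$ and $w_t=0$ otherwise. Apply the transformation

$$w_t^{\rm new}=\sigma\Big[\sum_{s=t-T+1}^{t}w_s\,\bar a(X_s)-\sum_{s=t-T}^{t-1}w_s\,a_{J_{s+1}}(X_s)\Big]\tag{2.3}$$

successively with $a=b_{k-1},\dots,b_1$. With the final weights put $U_0=\sum_tw_tr_t$. Let $U_1$ be the same statistic with all dates advanced by one. Define $\Xi_b^+\in\mathbb R^{pK}$ by

$$(\Xi_b^+)_{jl}=\sigma2^{-l/2}X_{0j}^l\,\big(U_0-p\,1\{J_1=j\}\,U_1\big).$$

Let $\Xi_b^-$ be the same vector computed from the reversed record, in which $(J_t,X_t,r_t)$ is replaced by $(J_{1-t},X_{-t},r_{-t})$. Finally put $\Psi_k=\sum_b\Xi_b^+(\Xi_b^-)'$.

**PROPOSITION 2.3:** Given Assumptions A.1–A.3, suppose that $r$ is bounded, and let $N_k$ be the number of words at step $k\le K$. Then $\Psi_k$ depends only on $(J_t,X_t,r_t)$ for $|t|\le KT$. Moreover $E\Psi_k=M_k$, and

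$$(E|\Psi_k|^2)^{1/2}\le18N_k(\kappa p)^2K^4(9K)^K\sup|r|^2 .$$

Reversibility makes the past an independent replica of the future, given the present. This is what allows a squared conditional expectation to be estimated from one trajectory. The power of $p$ does not grow with $k$, because (2.3) is a martingale transform apart from two boundary terms. The weights are related to the likelihood ratio derivatives of Glynn (1990).

## 3. RECURSIVE NONPARAMETRIC LEAST SQUARES ESTIMATION

Our estimator adds hidden units one at a time, as in the greedy approximations of Jones (1992) and Barron (1993). The expensive step in such schemes is the search for the next unit. Theorem 2.2 reduces that search to a list whose length does not depend on $p$.

Every expectation below is estimated from fresh data by the Robbins–Monro recursion for a mean,

$$\hat\psi_{s+1}=\hat\psi_s+(s+1)^{-1}(\psi_{s+1}-\hat\psi_s),\tag{3.1}$$

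where $\psi_s$ is computed from the $s$th of a sequence of separated windows. Lemma A.3 specifies the number of windows, their spacing and a final rounding.

Put $h=2^{-12K}$ and $\zeta=2^{-21K^2}$. Let $\bar Y_t$ be $Y_t$ truncated to $[-2^K,2^K]$. Start from $\hat f=0$ and repeat the following steps.

1. With $r_t=\bar Y_t-\hat f(X_t)$, estimate $M_1,\dots,M_K$ in turn by averaging $\Psi_k$ and symmetrizing. Form $S$, with an orthonormal basis $s_1,\dots,s_d$.

2. Let $\Lambda=\{hc(s_{l_1}+\dots+s_{l_m}):0\le m\le K\}$, with repeated indices allowed. The *candidates* are $-\hat f/2$ and the functions $\pm\cos\omega'x$ and $\pm\sin\omega'x$ for $\omega\in\Lambda$. Estimate $E(r\phi(X))$ for each candidate $\phi$.

3. If the estimate for some $\phi$ exceeds $2\zeta$, replace $\hat f$ by $\hat f+\zeta\phi$ and return to step 1. Otherwise stop.

As a safeguard, the procedure returns zero if a bound in Theorem 2.2(a) fails or if it makes $\zeta^{-2}$ updates. The output is a network (1.1) with $F=\cos$ and $q\le\zeta^{-2}$. Expectations involving $\hat f$ refer to the stationary law of $(X,Y)$, with $\hat f$ held fixed.

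**THEOREM 3.1:** Given Assumptions A.1–A.3, let $\delta\in(0,1)$. The procedure can be implemented so that:

(a) It makes one pass through at most $(\kappa p)^52^{CK^2}/\delta$ observations, stores at most $(\kappa p)^22^{CK^2}$ numbers, and uses at most $(\kappa p)^62^{CK^2}/\delta$ operations.

(b) With probability at least $1-\delta$, the residual $e=Y-\hat f(X)$ satisfies

$$\|e\|\le2,\qquad E\big(e\hat f(X)\big)\ge-3\eta,\qquad\sup_{|\omega|\le c}|E(e\chi_\omega)|\le32\eta .$$

Operations are counted in real arithmetic. An elementary function costs one operation, and an eigendecomposition of order $D$ costs $O(D^3)$.

Bierens (1982) showed that, with bounded regressors, a residual exactly orthogonal to $\chi_\omega$ for all $\omega$ near zero has conditional mean zero. We need a quantitative version that is free of $p$. We obtain it by analytic continuation along lines; see Koehler and Wu (2025) for related approximation theory. The constants improve under the following optional condition.

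**ASSUMPTION B.1:** $E\exp(w'(X-EX))\le\exp(\kappa|w|^2)$ for all $w\in\mathbb R^p$.

For product laws this follows from Hoeffding's lemma. More generally it holds, after enlarging $\kappa$, whenever the inputs are sub-Gaussian uniformly over directions.

Let $\mathcal T(\Omega,B)$ be the set of functions $b_0+\int_{|\omega|\le\Omega}e^{i\omega'x}\,\nu(d\omega)$, where $b_0$ is any constant and $\nu$ is a complex measure of total variation at most $B$. Distances are taken in $L_2$ of the law of $X$.

**THEOREM 3.2:** Given Assumptions A.1–A.3, let $B\ge1$, $\varepsilon\in(0,1]$ and $u=\sqrt\kappa\,\Omega\ge1$. Suppose that either

(i) $K\ge Ce^{2\pi u}\log(2B/\varepsilon)$, or

(ii) Assumption B.1 holds and $K\ge C\big(u^2+\log(2B/\varepsilon)\big)\log(2u)$.

Then on the event in Theorem 3.1(b), simultaneously for all real square integrable $f$,

$$E(Y-\hat f(X))^2\le E(Y-f(X))^2+\varepsilon+4\operatorname{dist}\big(f,\mathcal T(\Omega,B)\big).$$

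The coefficient of $E(Y-f(X))^2$ is one, so the result is informative under arbitrary misspecification. Letting $K$ grow gives an on-line nonparametric estimator.

**COROLLARY 3.3:** Given Assumptions A.1–A.3, run the procedure with $K=1,2,\dots$ and $\delta=2^{-K}$ on consecutive stretches of data, of the lengths in Theorem 3.1(a). The outputs satisfy $\|\hat f_K(X)-E(Y\mid X)\|\to0$ almost surely.

## 4. NEURAL NETWORK LEARNING

Let $B,L\ge1$ and $\varepsilon\in(0,1]$. We consider three classes $\mathcal F$, each with a complexity index $u$ that does not involve $p$.

(a) *Lipschitz units, any width.* $\mathcal F$ consists of all networks (1.1) with $F$ 1-Lipschitz and $\sum_m|\beta_m||\gamma_m|\le B$. The activation may differ across units. Put $u=\sqrt\kappa B/\varepsilon$.

(b) *Logistic units, any width.* $\mathcal F$ consists of all networks (1.1) with $F$ logistic, $|\gamma_m|\le L$ and $\sum_{m\ge1}|\beta_m|\le B$. Put $u=\sqrt\kappa L\log(4B/\varepsilon)$.

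(c) *Any depth, $q$ first-layer indexes.* $\mathcal F$ consists of all functions $H(x'\gamma_1,\dots,x'\gamma_q)$ with $|\gamma_m|\le1$ and $H$ $L$-Lipschitz. Put $u=\sqrt\kappa\,q^2L/\varepsilon$.

Class (a) includes rectified linear units, and its closure contains the class of Barron (1993) on the cube. Class (b) covers the hyperbolic tangent after rescaling. No class restricts the intercepts, the signs of the weights or the angles between weight vectors.

**COROLLARY 4.1:** Given Assumptions A.1–A.3, let $\mathcal F$ and $u$ be as in (a), (b) or (c). Put $\Gamma=\exp(\exp(Cu))$, or $\Gamma=\exp(Cu^5)$ if Assumption B.1 also holds. For a suitable $K$, the procedure uses at most $\Gamma(\kappa p)^5/\delta$ observations and $\Gamma(\kappa p)^6/\delta$ operations. It returns a cosine network with at most $\Gamma$ hidden units such that, with probability at least $1-\delta$,

$$E(Y-\hat f(X))^2\le\inf_{f\in\mathcal F}E(Y-f(X))^2+\varepsilon .$$

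This establishes (1.2). KW allow more general dependence, but their conclusion concerns a local optimum at fixed width. Here the comparison is with the global optimum over all widths.

Under Assumption B.1, the cost in case (c) has the form $\mathrm{poly}(p)\exp(\mathrm{poly}(\kappa,q,L,1/\varepsilon))$. DKKTZ obtain a bound of this form for standard Gaussian inputs with queries. Corollary 4.1 needs neither queries nor knowledge of the input law.

For trajectories of Markov random fields, Kanade and Mossel (2015) learn functions of few coordinates, and Gaitonde, Moitra and Mossel (2024) learn sparse interaction structures. In our setting every hidden unit may depend on every input, and every input may interact with every other.

Dependence is essential to the method. On $\{-1,1\}^p$, the product of $k$ given inputs equals $\cos(\pi(k-\sum x_j)/2)$, the sum running over those inputs. It therefore belongs to class (a) with $B=\pi\sqrt k/2$. Under the uniform law these $\binom pk$ functions are orthogonal. With independent observations, any statistical query method for learning them needs $p^{\Omega(k)}$ queries or precision $p^{-\Omega(k)}$ (Blum et al., 1994).

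One might hope that any relaxation time polynomial in $p$ would suffice in Corollary 4.1. The next result shows that such a condition would include the independent case.

**PROPOSITION 4.2:** Let $p\ge2$, and let $\nu$ be any law for $(x,y)\in[-1,1]^p\times\{-1,1\}$. There is a process satisfying Assumptions A.1–A.3 with $\kappa=32p^2$ that can be simulated from at most one independent draw from $\nu$ per date. For this process $EY^2=1/2$, and $E(Y\phi(X))=\frac12E_\nu(y\phi(x))$ for every bounded measurable $\phi$.

To apply the proposition, take $x$ uniform on $\{-1,1\}^p$. If $y$ is an independent fair sign, every forecast has risk at least $1/2$. If $y$ agrees with a product of $k$ inputs with probability $3/4$, one quarter of the corresponding cosine unit has risk at most $7/16$. A version of Corollary 4.1 with $\Gamma$ independent of $\kappa$ would therefore detect sparse noisy parities from independent data in time $C(k)p^{C}$. This is widely believed to be impossible.

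## 5. SUMMARY AND OPEN PROBLEMS

For bounded inputs that are revised one at a time by a reversible chain with relaxation time of order $p$, we have given a one-pass estimator that forecasts nearly as well as the globally best network with bounded weights. Its cost is a fixed power of $p$, whatever the stationary law and however the network is misspecified.

Several limitations remain. The exponents five and six have not been optimized, and the constants are too large for practical use. The output is a wider network of cosine units, so it does not estimate the parameters of a prescribed architecture. We make no claim about back-propagation itself.

It would be valuable to weaken reversibility and to dispense with observing revisions that leave an input unchanged. Regressors formed from lags of one series move all their coordinates at once, and they fall outside Assumption A.2. We also do not know whether the quasi-polynomial dependence on $1/\varepsilon$ for logistic networks can be made polynomial in this generality.

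## MATHEMATICAL APPENDIX

Assumptions A.1–A.3 are in force, except in the proof of Proposition 4.2. Put $\mathcal L=\sum_jD_j=p(I-P)$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(\pi)$. Each $P_j$ is a self-adjoint contraction, so $0\le D_j\le2I$. Assumption A.3 gives

$$\operatorname{var}v\le\kappa\langle v,\mathcal Lv\rangle.\tag{a.1}$$

Note also that $\mathcal LG=I-P^T$ and $T\le3\kappa pK$.

**LEMMA A.1:** For every complex $v\in L_2(\pi)$,

$$\sum_j\|D_jGv\|^2\le2\kappa\|v\|^2,\qquad\sum_{j,l}\|A_{e_{jl}}v\|^2\le\|v\|^2 .$$

Consequently $\|A_av\|\le|a|\,\|v\|$, and $\sum_b\|A_bv\|^2\le\|v\|^2$ for any orthonormal family $\{b\}$.

**PROOF:** Since $D_j^2\le2D_j$, the first sum is at most $2\langle Gv,\mathcal LGv\rangle$. The operator $G\mathcal LG$ annihilates constants. On their orthogonal complement it is the function $(1-\lambda^T)^2/(p(1-\lambda))$ of $P$. This function is at most $\kappa$, because $T$ is even and $|\lambda|\le1-1/(\kappa p)$ on the spectrum.

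The second bound follows from $\sum_l2^{-l}x_j^{2l}\le1$ and $\sigma^2=1/(2\kappa)$. It says that the linear map $a\mapsto A_av$ has Hilbert–Schmidt norm at most $\|v\|$, which gives the last two assertions. □

**LEMMA A.2:** Let $z=w'(X-EX)$. Then $Ez^2\le2\kappa|w|^2$. If $|w|\le4c$, then $Ee^z\le2$. If $|w|\le c$, then $Ee^{4|z|}\le4$ and $\|z\|_m\le m$ for every integer $m\ge1$.

**PROOF:** We use the argument of Aida and Stroock (1994). If $\tilde V$ arises from $V\sim\pi$ by a $P_j$ transition, the pair is exchangeable and

$$\langle v,D_jv\rangle=\tfrac12E(v(V)-v(\tilde V))^2 .$$

Such a transition changes $z$ by at most $2|w_j|$, so (a.1) gives the variance bound.

For $v=e^{\lambda z/2}$, exchangeability and the inequality $1-e^{-s}\le s$ give

$$\langle v,D_jv\rangle=E\big[(v(V)-v(\tilde V))_+^2\big]\le\lambda^2w_j^2\,Ev^2 .$$

With $M(\lambda)=Ee^{\lambda z}$, (a.1) yields $(1-\kappa\lambda^2|w|^2)M(\lambda)\le M(\lambda/2)^2$. If $|w|\le4c$, then $\kappa|w|^2\le1/4$. Iterating, and using $M(2^{-m})^{2^m}\to1$,

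$$M(1)\le\prod_{m\ge0}(1-4^{-m-1})^{-2^m}\le e^{2/3}\le2 .$$

For $|w|\le c$, apply this to $\pm4w$ to obtain $Ee^{4|z|}\le4$. Hence $E|z|^m\le4^{1-m}m!\le m^m$. □

**PROOF OF PROPOSITION 2.1:** By Lemma A.2, $|E\chi_\omega|\ge1-\operatorname{var}(\omega'X)/2\ge1/2$. Write $\theta=\theta(\omega)$. Since $2\omega_j^2\le1/2$,

$$|\theta|^2\le2\kappa\sum_j\sum_{l\ge1}(2\omega_j^2)^l\le8\kappa|\omega|^2\le1/8 .$$

The function $\chi_\omega e^{-i\omega_jx_j}$ depends only on inputs other than the $j$th, so $D_j$ annihilates it. By self-adjointness, for every $v\in L_2(\pi)$,

$$E\big[(D_jGv)\chi_\omega\big]=E\big[(1-e^{-i\omega_jx_j})(D_jGv)\chi_\omega\big].\tag{a.2}$$

By Taylor's theorem, $|1-e^{-i\omega_jx_j}-\sigma\theta_j(x)|\le|\omega_j|^{K+1}$. By Lemma A.1 and the Cauchy–Schwarz inequality, the sum of (a.2) over $j$ therefore differs from $E[(A_\theta v)\chi_\omega]$ by at most

$$\sqrt{2\kappa}\,|\omega|^{K+1}\|v\|\le8^{-K}\|v\|.$$

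Now $v=P^Tv+\sum_jD_jGv$ and $\|P^Tv-Ev\|\le e^{-K}\|v\|$. Because $e^{-K}+8^{-K}\le\eta$,

$$\big|E(v\chi_\omega)-(Ev)(E\chi_\omega)-E[(A_\theta v)\chi_\omega]\big|\le\eta\|v\|.\tag{a.3}$$

Apply (a.3) to $v=A_\theta^kr$ for $k=0,\dots,K$ and add. Since $\|A_\theta^kr\|\le2^{-k}$,

$$\Big|E(r\chi_\omega)-E\chi_\omega\sum_{k=0}^KE(A_\theta^kr)\Big|\le2\eta+2^{-K-1}\le3\eta .$$

Division by $|E\chi_\omega|$ completes the proof. □

**PROOF OF THEOREM 2.2:** (a) Repeated use of Lemma A.1 gives $\operatorname{tr}M_k\le\sum_b\|v_b\|^2\le1$. The quadratic form of $M_k$ is at least $\eta^2|a|^2$ on $\mathcal E_k$, so $\dim\mathcal E_k\le\eta^{-2}=4^K$. Next,

$$\sum_{k,j,l}|\Pi_ke_{jl}|^2=\sum_k\dim\mathcal E_k\le K4^K,$$

so at most $K16^K$ inputs are heavy. Thus $\dim S\le K4^K+K16^K\le2^{6K}$.

(b) On $\mathcal E_m^\perp$ the form of $M_m$ is at most $3\eta^2|a|^2$. Extend the projections complex linearly. The functions $A_{e_{jl}}v_b$ are real, so real and imaginary parts may be treated separately. Hence

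$$\sum_b\|A_av_b\|^2\le3\eta^2|a|^2\quad\text{for all complex }a\text{ with }\Pi_ma=0,\tag{a.4}$$

where the sum is over words of length $m-1$.

For $|\theta|\le1/2$ put $g_0(\theta)=r$ and $g_k(\theta)=A_{\Pi_k\theta}\cdots A_{\Pi_1\theta}r$. Expanding in the chosen bases gives $g_{m-1}(\theta)=\sum_b\alpha_bv_b$ with $\sum_b|\alpha_b|^2\le|\theta|^{2(m-1)}$. By (a.4) and the Cauchy–Schwarz inequality,

$$\|A_{\theta-\Pi_m\theta}\,g_{m-1}(\theta)\|\le\sqrt3\,\eta\,2^{-m}.$$

The identity

$$A_\theta^kr-g_k(\theta)=\sum_{m=1}^kA_\theta^{k-m}A_{\theta-\Pi_m\theta}\,g_{m-1}(\theta)$$

then gives $\|A_\theta^kr-g_k(\theta)\|\le\sqrt3\,\eta\,k2^{-k}$. Together with Proposition 2.1, this shows that for $|\omega|\le c$,

$$\Big|R(\omega)-\sum_{k=0}^KEg_k(\theta(\omega))\Big|\le(6+2\sqrt3)\eta.\tag{a.5}$$

Let $\tilde\omega=\Pi_S\omega$, $\theta=\theta(\omega)$ and $\tilde\theta=\theta(\tilde\omega)$. The entries of $\theta-\tilde\theta$ with $l=1$ form a multiple of $\omega-\tilde\omega$. By the definition of $S$, every $\Pi_k$ annihilates this part. For a heavy input $\omega_j=\tilde\omega_j$, so its entries vanish. For the remaining entries $|\Pi_ke_{jl}|\le\eta$, and

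$$\sum_j\sum_{l\ge2}|\theta_{jl}|\le\sqrt{2\kappa}\sum_j\sum_{l\ge2}\frac{(\sqrt2|\omega_j|)^l}{l!}\le2\sqrt{2\kappa}\,|\omega|^2\le\frac1{16}.$$

The same bound holds for $\tilde\theta$. Thus $|\Pi_k(\theta-\tilde\theta)|\le\eta/8$ for all $k$. Changing one factor at a time,

$$\sum_k\|g_k(\theta)-g_k(\tilde\theta)\|\le\frac\eta8\sum_{k\ge1}k2^{1-k}=\frac\eta2 .$$

Applying (a.5) at $\omega$ and at $\tilde\omega$ gives $|R(\omega)-R(\tilde\omega)|\le(12+4\sqrt3+\frac12)\eta\le20\eta$. □

**PROOF OF PROPOSITION 2.3:** Let $\mathcal H_t$ be generated by $V_0,J_1,V_1,\dots,J_t,V_t$. Say that adapted weights $\{w_t\}$ *represent* an operator $W$ if

$$(Wv)(V_0)=E\Big[\sum_tw_tv(V_t)\Bigm|V_0\Big]$$

for all bounded $v$. The initial weights represent $G$. By Assumption A.1,

$$(A_av)(V_s)=\sigma E\Big[\bar a(X_s)\sum_{t=s}^{s+T-1}v(V_t)-a_{J_{s+1}}(X_s)\sum_{t=s+1}^{s+T}v(V_t)\Bigm|\mathcal H_s\Big].$$

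Hence, if $\{w_t\}$ represents $W$, the weights (2.3) are adapted and represent $WA_a$. Each transformation lengthens the support by at most $T$. The final weights therefore vanish outside $0\le t<KT$, and $E(U_0\mid V_0)=(Gv_b)(V_0)$. By the Markov property,

$$E(p\,1\{J_1=j\}U_1\mid V_0)=(P_jGv_b)(V_0).$$

It follows that

$$E\big((\Xi_b^+)_{jl}\mid V_0\big)=(A_{e_{jl}}v_b)(V_0).\tag{a.6}$$

For each $j$ the measure $\pi(dv)P_j(v,d\tilde v)$ is symmetric. Thus, given $V_0$, the sequences $(J_1,V_1,J_2,V_2,\dots)$ and $(J_0,V_{-1},J_{-1},V_{-2},\dots)$ are independent and identically distributed. With (a.6) this gives $E\Psi_k=M_k$.

For the moment bound, let $a$ be a real unit vector. Then $\sum_ja_j(x)^2\le1$ and $|\bar a|\le1$. Rewrite (2.3) as

$$\frac{w_t^{\rm new}}\sigma=\sum_{s=t-T}^{t-1}w_s\big[\bar a(X_s)-a_{J_{s+1}}(X_s)\big]+w_t\bar a(X_t)-w_{t-T}\bar a(X_{t-T}).$$

Given $\mathcal H_s$, the bracket has mean zero and variance at most $1/p$. The summands are thus orthogonal. Each transformation therefore multiplies $\max_tE(w_t^2\mid V_0)^{1/2}$ by at most $\sigma(\sqrt{T/p}+2)\le3\sqrt K$. Consequently

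$$E(U_0^2\mid V_0)^{1/2}\le\bar U\equiv3\kappa K^2(3\sqrt K)^K\sup|r|,$$

and the same bound holds for $U_1$.

Since $|\Xi_b^+|^2\le pU_0^2+p^2U_1^2$, we have $E(|\Xi_b^\pm|^2\mid V_0)\le2p^2\bar U^2$. By conditional independence, each summand of $\Psi_k$ has root mean square at most $2p^2\bar U^2$. Summing over words gives the result. □

The statistics averaged at each stage depend on earlier data. The next lemma handles this using Assumption A.3 alone.

**LEMMA A.3:** Suppose that a procedure requests at most $Q$ expectations $E\psi$, each request being determined by the preceding answers. Each $\psi$ is an $\mathbb R^D$-valued function of the data at $W$ consecutive dates, with $E|\psi|^2\le\Delta^2$ and $\Delta\ge1$. Put

$$N=\Big\lceil\frac{24Q\Delta^2}{\zeta^2\delta}\Big\rceil,\qquad H=\Big(\frac{5\Delta\sqrt D}\zeta\Big)^{DQ},\qquad m=\Big\lceil\kappa p\log\frac{2QH}\delta\Big\rceil .$$

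Then one pass through $Q[m+N(W+\lceil\kappa p\rceil)]$ observations answers all requests to within $\zeta$, with probability at least $1-\delta$.

**PROOF:** For each request, skip $m$ dates. Then apply (3.1) to $N$ windows separated by $\lceil\kappa p\rceil$ skipped dates. Truncate each coordinate of the mean to $[-\Delta,\Delta]$, which does not increase the error. Round it to the nearest multiple of $\zeta/\sqrt D$, which adds at most $\zeta/2$ to the error. There are then at most $H$ possible histories of answers before any given request.

By the Markov property and Assumption A.3, functions of a past and a future separated by $s$ skipped dates have correlation at most $e^{-s/(\kappa p)}$ in absolute value. For fixed $\psi$, the mean therefore has mean squared error at most

$$\frac{\Delta^2}N\Big(1+2\sum_{s\ge1}e^{-s}\Big)\le\frac{3\Delta^2}N .$$

By Chebyshev's inequality, its error exceeds $\zeta/2$ with probability at most $\delta/(2Q)$.

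Fix the position of a request in the sequence. For each possible history $\tau$, let $\mathcal A_\tau$ be the event that $\tau$ occurs. Let $\mathcal B_\tau$ be the event that the mean of the statistic selected by $\tau$ errs by more than $\zeta/2$. These events are separated by $m$ dates, so

$$\sum_\tau\Pr(\mathcal A_\tau\cap\mathcal B_\tau)\le\sum_\tau\Pr(\mathcal A_\tau)\Pr(\mathcal B_\tau)+He^{-m/(\kappa p)}\le\delta/Q .$$

Sum over the $Q$ positions. □

**LEMMA A.4:** Let $d=\dim S\le2^{6K}$, $\omega\in S$ and $|\omega|\le c$. There are complex numbers $\alpha_\lambda$ with

$$\Big\|\chi_\omega-\sum_{\lambda\in\Lambda}\alpha_\lambda\chi_\lambda\Big\|\le2\eta,\qquad\sum_{\lambda\in\Lambda}|\alpha_\lambda|\le3\cdot2^{16K^2}.$$

**PROOF:** Centering $X$ multiplies each exponential by a constant of modulus one, so we may work with centered indexes. Write $\omega=c\sum_lo_ls_l$ with $|o|\le1$. Put

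$$\xi_l=cs_l'(X-EX),\qquad\xi=\sum_lo_l\xi_l,\qquad z=h^{-1}\sum_lo_l(e^{ih\xi_l}-1).$$

Let $\exp_K$ be the Taylor polynomial of degree $K$ of the exponential. Then $\exp_K(z)$ is a combination of exponentials with frequencies in $\Lambda$. The absolute coefficients of $z$ sum to at most $2\sqrt d/h\le2^{16K}$. Those of $\exp_K(z)$ therefore sum to at most $3\cdot2^{16K^2}$.

Let $\rho=|z-i\xi|$, so that $\rho\le(h/2)\sum_l|o_l|\xi_l^2$. By Lemma A.2,

$$\|\rho\|_{4K}\le32h\sqrt d\,K^2\le\eta/8 .$$

Taylor expansion of $\exp_K$ about $i\xi$ gives $|\exp_K(z)-\exp_K(i\xi)|\le e^{|\xi|}\sum_{m=1}^K\rho^m/m!$. By Hölder's inequality and Lemma A.2, the right side has $L_2$ norm at most $\sqrt2(e^{\eta/8}-1)\le\eta$. Finally,

$$|\exp_K(i\xi)-e^{i\xi}|\le\frac{|\xi|^{K+1}}{(K+1)!}\le2^{-K-1}e^{2|\xi|},$$

and the last expression has $L_2$ norm at most $\eta$. □

**PROOF OF THEOREM 3.1:** (a) An update either shrinks $\hat f$ or adds a sinusoid of amplitude $\zeta$. The safeguard thus ensures, for every history, that

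$$\sup|\hat f|\le1/\zeta,\qquad\sup|r|\le2^K+1/\zeta,\qquad N_k\le4^{K^2},\qquad|\Lambda|\le(2^{6K}+1)^K .$$

Each round makes $K+1$ vector requests. By Proposition 2.3, Lemma A.3 applies with

$$Q\le2^{CK^2},\qquad D\le p^22^{CK^2},\qquad W\le7\kappa pK^2,\qquad\Delta\le(\kappa p)^22^{CK^2}.$$

There are then at most $(\kappa p)^42^{CK^2}/\delta$ windows in all, and the bound on observations follows.

Evaluating (2.3), the outer products and the candidates takes at most $(\kappa p)^22^{CK^2}$ operations per window. The eigendecompositions take at most $p^32^{CK^2}$ operations in all. Only one window, the current matrices and bases, the running means and the network need to be stored.

(b) We work on the event that all answers are accurate to within $\zeta$. Initially $\|r\|=\|\bar Y\|\le1$. Suppose that $\|r\|\le1$ at the start of a round. Then $\|\hat f\|\le2$, so every candidate has norm at most one. Since $\zeta\le\eta^2$, Theorem 2.2 applies.

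If an update is made, then $E(r\phi)>\zeta$, and hence $\|r-\zeta\phi\|^2<\|r\|^2-\zeta^2$. By induction, $\|r\|\le1$ throughout, fewer than $\zeta^{-2}$ updates are made, and the safeguard is never used.

In the last round, $E(r\phi)\le3\zeta$ for every candidate. Thus $E(r\hat f)\ge-6\zeta$, and $|E(r\chi_\lambda)|\le5\zeta$ for $\lambda\in\Lambda$. For $\omega\in S$ with $|\omega|\le c$, Lemma A.4 gives

$$|E(r\chi_\omega)|\le2\eta+15\cdot2^{-5K^2}\le3\eta,$$

so that $|R(\omega)|\le6\eta$. By Theorem 2.2(b), for every $\omega\in\mathbb R^p$ with $|\omega|\le c$,

$$|E(r\chi_\omega)|\le|R(\omega)|\le26\eta .$$

Finally, $\|e-r\|^2\le E(Y^21\{|Y|>2^K\})\le\eta^2$ and $6\zeta\le\eta$. The three assertions follow. □

**PROOF OF THEOREM 3.2:** We first bound $\vartheta=\sup_{|\omega|\le\Omega}|E(e\chi_\omega)|$. Fix a unit vector $w$ and define the entire function

$$\varphi(\tau)=\tfrac1{32}E\big[e\cdot\exp(i\tau w'(X-EX))\big].$$

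By Theorem 3.1(b), $|\varphi|\le\eta$ on $[-c,c]$.

*Case (i).* By Lemma A.2 and the Cauchy–Schwarz inequality, $|\varphi|\le1$ on the strip $|\operatorname{Im}\tau|<2c$. The map $y=\tanh(\pi\tau/(8c))$ takes this strip conformally onto the unit disc. It takes $[-c,c]$ onto the segment $\mathcal I=[-\tanh(\pi/8),\tanh(\pi/8)]$, which lies in $|y|<1/2$.

Let $\mathfrak m$ be continuous on the closed disc, equal to one on $\mathcal I$, zero on the unit circle, and harmonic elsewhere. Its minimum $m_0$ over $|y|\le1/2$ is a positive universal constant. On the annulus $1/2\le|y|\le1$, the minimum principle gives $\mathfrak m(y)\ge m_0\log(1/|y|)/\log2$. Hence $\mathfrak m(y)\ge m_0(1-|y|)$ throughout the disc.

Since $\log|\varphi|$ is subharmonic, $|\varphi(\tau)|\le\eta^{\mathfrak m(y)}$. Using $1-\tanh s\ge e^{-2s}$ for $s\ge0$, we obtain

$$\vartheta\le32\,\eta^{\,m_0\exp(-2\pi u)}.\tag{a.7}$$

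*Case (ii).* Assumption B.1 gives $|\varphi(\tau)|\le\exp(2\kappa(\operatorname{Im}\tau)^2)$. Consider $\varphi(c(y+y^{-1})/2)$ on the annulus $1\le|y|\le32u$. Its modulus is at most $\eta$ on the inner circle. On the outer circle $|\operatorname{Im}\tau|\le2\Omega$, so its modulus is at most $\exp(8u^2)$. Every real $\tau$ with $|\tau|\le\Omega$ corresponds to some $y$ with $1\le|y|\le16u$. By Hadamard's three circles theorem,

$$\vartheta\le32\exp(8u^2)\,\eta^{\log2/\log(32u)}.\tag{a.8}$$

In either case, (a.7) or (a.8) and the condition on $K$ ensure that $6\eta+12B\vartheta\le\varepsilon$.

Now fix $f$. Since $\|e\|\le2$, the conclusion is immediate unless $\|Y-f\|<2$ and $\operatorname{dist}(f,\mathcal T(\Omega,B))<1$. In that case $\|f\|\le3$. Write $f=b_0+\int\chi_\omega\,d\nu+s$, with $\nu$ as in the definition of $\mathcal T(\Omega,B)$ and $\|s\|<1$. Then $|b_0|\le4+B$, so

$$|E(ef)|\le(4+2B)\vartheta+2\|s\|\le6B\vartheta+2\|s\|.$$

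From $Y-f=e+(\hat f-f)$ we get

$$\|e\|^2\le\|Y-f\|^2-2E(e\hat f)+2E(ef)\le\|Y-f\|^2+6\eta+12B\vartheta+4\|s\|.$$

Take the infimum over such representations of $f$. □

**PROOF OF COROLLARY 3.3:** By stationarity and the Borel–Cantelli lemma, almost surely the event in Theorem 3.1(b) holds for all large $K$. Every real trigonometric polynomial $f$ belongs to some $\mathcal T(\Omega,B)$. Theorem 3.2 therefore gives $\limsup_K\|Y-\hat f_K\|^2\le\|Y-f\|^2$ for all such $f$. These functions are dense in $L_2$ of the law of $X$. The result follows from

$$\|Y-\hat f_K\|^2=\|Y-E(Y\mid X)\|^2+\|E(Y\mid X)-\hat f_K\|^2 .\qquad\square$$

**PROOF OF COROLLARY 4.1:** We show in each case that every $f\in\mathcal F$ is within $\varepsilon/8$ of $\mathcal T(\Omega,B^*)$, where $\sqrt\kappa\,\Omega=Cu$ and $\log(4B^*/\varepsilon)\le Cu$. Theorem 3.2, with accuracy $\varepsilon/2$, then applies with $K\le\exp(Cu)$. Under Assumption B.1 it applies with $K\le Cu^2\log(2u)$. The stated costs follow from Theorem 3.1(a).

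*Class (c).* Let $z_m=\gamma_m'(X-EX)$. After translating $H$ and subtracting a constant, we may take $f=H(z)$ with $H(0)=0$. Put $\ell=C\sqrt\kappa\log(2qL\kappa/\varepsilon)$. Restrict $H$ to $[-\ell,\ell]^q$ and extend it by reflection to a function $\tilde H$ with period $4\ell$ in each variable. This function is $L$-Lipschitz, and

$$|H(z)-\tilde H(z)|\le2L|z|\,1\{z\notin[-\ell,\ell]^q\}.$$

By Lemma A.2 and Hölder's inequality, the right side has norm at most $CL\sqrt{q\kappa}\,(4qe^{-4c\ell})^{1/4}\le\varepsilon/16$.

Jackson's theorem, applied in each variable, gives a trigonometric polynomial of degree at most $N$ in each variable that is uniformly within $CqL\ell/N$ of $\tilde H$. Take $N=\lceil CqL\ell/\varepsilon\rceil$, so that this error is at most $\varepsilon/16$. The polynomial has at most $(2N+1)^q$ coefficients, each of modulus at most $L\ell\sqrt q+1$. As a function of $x$, its frequencies have norm at most $q\pi N/(2\ell)$. We may therefore take

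$$\Omega=Cq^2L/\varepsilon,\qquad\log B^*\le Cq\log(2qL\kappa/\varepsilon).$$

*Class (a).* A nonconstant hidden unit is $|\gamma_m|$ times a 1-Lipschitz function of $x'\gamma_m/|\gamma_m|$. Apply the preceding construction to each such function, with $q=L=1$ and with $\varepsilon/B$ in place of $\varepsilon$. Add the results with coefficients $\beta_m|\gamma_m|$. This gives $\Omega=CB/\varepsilon$ and $\log B^*\le C\log(2\kappa B/\varepsilon)$.

*Class (b).* The logistic function satisfies

$$F(y)=\frac12+\int_0^\infty\frac{\sin\tau y}{\sinh\pi\tau}\,d\tau .$$

Write the argument of a hidden unit as $y_0+z$, with $y_0$ constant and $z=\gamma_m'(X-EX)$. Then

$$F(y_0+z)-F(y_0)=\int_0^\infty\frac{\sin\tau(y_0+z)-\sin\tau y_0}{\sinh\pi\tau}\,d\tau .$$

The range $\tau<\tau_0$ contributes at most $\tau_0|z|/\pi$, which has norm at most $\tau_0\sqrt\kappa L$. For $\tau_1\ge1$, the range $\tau>\tau_1$ contributes at most $2e^{-\pi\tau_1}$. Take $\tau_0=\varepsilon/(16B\sqrt\kappa L)$ and $\tau_1=\log(4B/\varepsilon)$. The two errors then total at most $\varepsilon/(8B)$.

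The remaining integral is a constant plus a mixture of sinusoids. Their frequencies have norm at most $L\tau_1$, and their total mass is at most $1+\log(1/\tau_0)$. Summing over units gives $\Omega=L\tau_1$ and $B^*=B(1+\log(1/\tau_0))$. □

**PROOF OF PROPOSITION 4.2:** Let $V=(x,y,s)$, where $(x,y)\sim\nu$ and $s$ is independent and uniform on $\{0,\dots,2p-1\}$. Put $X_j=x_j1\{j\le s\}$ and $Y=y1\{s\ge p\}$. The two moment identities are immediate.

The kernel $P_j$ acts as follows.

- With probability $1/2$ it does nothing.
- With probability $1/4$ it exchanges the values $j-1$ and $j$ of $s$. If $j<p$, it also exchanges the values $p+j-1$ and $p+j$.
- With probability $1/4$ it redraws $(x,y)$ from $\nu$ if $s=0$, and otherwise does nothing.

Each move is reversible and alters no input other than the $j$th. Simulation requires at most one draw from $\nu$ per date.

For a real function $v$ of the state, write $v_s=v(\cdot,\cdot,s)$ and $\Sigma=\sum_{s=0}^{2p-2}E_\nu(v_{s+1}-v_s)^2$. Direct calculation gives

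$$\langle v,\mathcal Lv\rangle=\frac\Sigma{8p}+\frac18\operatorname{var}_\nu v_0 .$$

By the Cauchy–Schwarz inequality,

$$\operatorname{var}v\le2E(v_s-v_0)^2+2\operatorname{var}_\nu v_0\le4p\Sigma+2\operatorname{var}_\nu v_0\le32p^2\langle v,\mathcal Lv\rangle .$$

The holding probability $1/2$ makes $P$ positive semidefinite, so Assumption A.3 holds with $\kappa=32p^2$. □
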